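# Set-optimization meets undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivatives and variational inequalities in set-optimization are built on the inf-residual (Minkowski difference) of closed convex sets and on a list of calculus rules for it. We ask whether this list can be completed. With two or more criteria it cannot: whatever the image space and the ordering cone, the valid inclusions between expressions in sum, infimum and residual are not recursively enumerable. For polyhedral sets we find the exact boundary. With $d$ criteria and residuals nested at most $k$ deep, validity is decidable if and only if $k(d-1)\le 1$. As an application, inclusions involving only Minkowski addition and subtraction are shown to be undecidable, already for convex polygons.

## 1 Introduction

In the complete lattice approach to set-optimization [HL], objective functions take their values in a space $\mathcal G(Z,C)$ of closed convex sets. This space has no subtraction, and the inf-residual $A\dot-B=\{z\mid B+z\subseteq A\}$ serves in its place [HS]. Crespi and Schrage [CS] use it to define a directional derivative and set-valued inequalities of Stampacchia and Minty type. Their arguments rest on rules such as
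$$(A\dot-B)\oplus(B\dot-D)\subseteq A\dot-D,$$
which are proved one at a time [CS, Lemma 2.5]. Such rules cannot simply be checked on numbers, since the residual does not commute with scalarization [CS, Lemma 2.3, Example 2.4]. The same defect separates their set-valued variational inequalities from the scalarized ones.

The purpose of this paper is to measure this defect. *Is there a complete calculus for the residual, or any other procedure that tells which rules are true?* We show that there is none once the number $d=\dim\operatorname{span}C^-$ of criteria is at least two. For $d\ge3$, one residual on each side of an inclusion is enough for this. For $d=2$, we use residuals nested two deep, and for polyhedral sets we prove that nesting is necessary. When $Z=\mathbb R^d$ and $C=\{0\}$, the lattice operations can be left out altogether.

The closest earlier results known to us concern other languages or other structures. The identities of all commutative residuated lattices are decidable [GJKO]. Without the residual, the calculus is that of max-plus arithmetic, for whose identities see [AEI]. Lattice identities of convex sets are studied in [Be], elementary rules for Minkowski subtraction are collected in [Sch, Section 3.1], and an elimination theory for recursive containments built from sums and convex hulls is developed in [BKMN]. Undecidability is known for first-order theories that quantify over regions [Da]. It was recently obtained for the realization of mixed volumes [HSP], by encoding a machine in self-similar plane convex sets. Our statements, in contrast, are single inclusions, with no hypotheses, no alternation of quantifiers and no prescribed sets other than $C$. We are not aware of earlier work on their decidability.

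We borrow three ideas. The passage from simplicial complexes to vector lattice terms was used for undecidability in [GM]. Simulating machines by piecewise affine maps is classical [KCG]. Two registers that are held and updated in turn appear, for differential equations, in [Br].

Section 2 fixes the setting and proves a lemma on splittings of dual elements, which makes the later arguments independent of the space. Section 3 contains the decidable cases and the two undecidability theorems. Section 4 treats Minkowski addition and subtraction alone.

## 2 Preliminaries

### 2.1 Order and operations with sets

Let $Z$ be a real locally convex Hausdorff space, and give its dual $Z^*$ the weak* topology. Let $C\ne Z$ be a closed convex cone, and put
$$C^-=\{p\in Z^*\mid p\le0\text{ on }C\},\qquad d=\dim\operatorname{span}C^-\in\{1,2,\dots,\infty\}.$$
The set $\mathcal G=\mathcal G(Z,C)=\{A\subseteq Z\mid A=\operatorname{cl}\operatorname{co}(A+C)\}$ is ordered by $\supseteq$. Its sum, infimum and residual are
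$$A\oplus B=\operatorname{cl}(A+B),\qquad A\wedge B=\operatorname{cl}\operatorname{co}(A\cup B),\qquad A\dot-B=\{z\mid B+z\subseteq A\}.$$
Positive multiples are taken pointwise, and $0\cdot A=C$. We write $\mathcal G_{\rm pol}$ for the polyhedral elements, that is $\emptyset$, $Z$ and the finite intersections of closed half-spaces belonging to $\mathcal G$.

The support function $\sigma_A(p)=\sup_{z\in A}p(z)$ satisfies
$$\sigma_{A\oplus B}=\sigma_A+\sigma_B,\qquad \sigma_{A\wedge B}=\max\{\sigma_A,\sigma_B\},\qquad \sigma_{tA}=t\sigma_A\quad(t>0),\tag{2.1}$$
where $-\infty$ dominates the addition. Moreover,
$$A\dot-B=\{z\mid \forall p\in Z^*:\ p(z)+\sigma_B(p)\le\sigma_A(p)\}.\tag{2.2}$$

**Lemma 2.1.** *Let $\Delta$ be the convex hull of finitely many linearly independent elements of $C^-$, and let $h:\Delta\to\mathbb R$ be convex and piecewise affine. Then there is $A\in\mathcal G_{\rm pol}$ with $\sigma_A=h$ on $\Delta$ and $\sigma_A=+\infty$ outside $\mathbb R_+\Delta$.*

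*Proof.* Extend $h$ homogeneously to $\mathbb R_+\Delta$ and by $+\infty$ elsewhere. The extension is sublinear and lower semicontinuous, hence the support function of $A=\{z\mid \forall p\in\Delta:\ p(z)\le h(p)\}$. Only the inequalities at the vertices of the affine pieces are needed. □

### 2.2 Rules

**Definition 2.2.** A *term* is formed from variables by $\oplus$, $\wedge$, $\dot-$ and nonnegative rational multiples. A *rule* is an inclusion $\Phi\subseteq\Psi$ between terms. Its *depth* is the largest number of nested residuals in it. A rule is *valid on* $\mathcal K\subseteq\mathcal G$ if it holds whenever its variables take values in $\mathcal K$.

**Example 2.3.** The rule $C\subseteq(X\dot-Y)\wedge(Y\dot-X)$ has depth one. It is valid on the totally ordered set $\mathcal G(\mathbb R,\mathbb R_+)$. It fails in $\mathcal G(\mathbb R^2,\mathbb R^2_+)$ for $X=\mathbb R\times\mathbb R_+$ and $Y=\mathbb R_+\times\mathbb R$, where both residuals are empty.

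A *lattice polynomial* is an expression formed from real variables by rational linear combinations, $\max$ and $\min$. It is positively homogeneous. Examples are $t^+=\max\{t,0\}$ and the maximum norm, denoted $|\cdot|$ throughout.

Fix the variables $X_1,\dots,X_\nu$ of a rule, and put $S=X_1\oplus\dots\oplus X_\nu$. Let $\ell$ be a lattice polynomial in $\sigma_{X_1},\dots,\sigma_{X_\nu}$. By means of
$$\max\{\alpha-\beta,\gamma-\delta\}=\max\{\alpha+\delta,\beta+\gamma\}-(\beta+\delta),$$
we can effectively write $\ell=\ell_1-\ell_2$, where $\ell_1,\ell_2$ use only sums, maxima and nonnegative factors. Translate $\ell_1,\ell_2$ into terms by (2.1) and add $S$ to each. Call the results $P_\ell,Q_\ell$, and define the term
$$[\ell]=P_\ell\dot-Q_\ell .$$

If some variable is empty, then $P_\ell=Q_\ell=\emptyset$ and $[\ell]=Z$. Otherwise all $\sigma_{X_i}$ are finite on the convex cone $D=\operatorname{dom}\sigma_S$, and we regard $\ell$ as a function on $D$. The support functions of $P_\ell$ and $Q_\ell$ differ by $\ell$ on $D$ and equal $+\infty$ elsewhere. Hence (2.2) gives
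$$[\ell]=\{z\in Z\mid \forall p\in D:\ p(z)\le\ell(p)\}.\tag{2.3}$$

### 2.3 Splittings

Let all $\nu$ variables be nonempty. A *block* is a list of some of them, with support functions $h_0,\dots,h_N$. Its *total* and its *vector* are the functions
$$g=h_0+\dots+h_N,\qquad v=(h_1-h_0,\dots,h_N-h_0)$$
on $D$.

A neighborhood $U$ of $s\in D$ is *small* if it is open and convex, and $\sigma_X>\sigma_X(s)-1/\nu$ on $U$ for every variable $X$. By lower semicontinuity, the small neighborhoods form a base at $s$. A finite family $(p_l)$ in $D$ is a *$(U,\delta)$-splitting of $s$* for the block if
$$\sum_l p_l\in U,\qquad \sum_l g(p_l)<g(s)+\delta .$$

**Lemma 2.4.** *Let $U$ be a small neighborhood of $s\in D$.*

*(a) Every $(U,\delta)$-splitting satisfies $|v(s)-\sum v(p_l)|\le\delta+1$.*

*(b) Every $(U,\delta)$-splitting satisfies $|v(\sum t_lp_l)-\sum t_lv(p_l)|\le\delta+1$ for all $t_l\in[0,1]$.*

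*(c) Let $e\in\{2,3\}$, $e\le N$, and $w=\min_{i\le e}\sum_{j\le e,\,j\ne i}|v_j|$. If $\sigma_{[g+w]}(s)<g(s)+1$, then there is a $(U,1)$-splitting $(p_1,\dots,p_e)$ of $s$ with*
$$|v_i(p_i)-v_i(s)|\le10,\qquad |v_j(p_i)|\le4\qquad(i,j\le e,\ j\ne i).$$

*Proof.* (a) The numbers $\sum_l h_i(p_l)-h_i(s)$, $0\le i\le N$, exceed $-1/\nu$ and have sum less than $\delta$. Thus any two of them differ by at most $\delta+1$.

(b) Sublinearity gives
$$0\le\sum_l t_lh_i(p_l)-h_i\Big(\sum_l t_lp_l\Big)\le\sum_l h_i(p_l)-h_i\Big(\sum_l p_l\Big).$$
The sum over $i$ of the right-hand sides is less than $\delta+1$, because $g>g(s)-1$ on $U$.

(c) Put
$$\psi(p)=\inf\Big\{\sum_l(g+w)(q_l)\ \Big|\ q_l\in D,\ \sum_l q_l=p\Big\},$$
with finite sums. This function is sublinear and majorizes the support function $g$. By (2.3), its continuous linear minorants are the elements of $[g+w]$. By the Fenchel–Moreau theorem, its lower semicontinuous hull is therefore $\sigma_{[g+w]}$.

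Hence there are $q_l\in D$ with $\sum q_l\in U$ and $\sum(g+w)(q_l)<g(s)+1$. They form a $(U,1)$-splitting, and $\sum w(q_l)<2$. Assign to each $q_l$ an index $i$ attaining the minimum in $w(q_l)$, and let $p_i$ be the sum of those with index $i$. By subadditivity, $(p_1,\dots,p_e)$ is a $(U,1)$-splitting. Part (b), applied to $(q_l)$, gives $|v_j(p_i)|\le4$ for $j\ne i$. Part (a) then gives the other estimate. □

### 2.4 Two undecidable problems

The first problem concerns a finite simplicial complex $\Sigma$ with vertices $1,\dots,N$ that contains the edges $12$, $23$ and $31$. We realize it as $|\Sigma|\subseteq\mathbb R^N$, with the unit vectors as vertices, and ask whether the loop $1231$ is null-homotopic.

The word problem for finitely presented groups reduces to this question: triangulate the presentation complex, and join the loop of the given word to a new hollow triangle by a triangulated mapping cylinder. The trivial words are recursively enumerable and, by the Novikov–Boone theorem [Rot, Chapter 12], not decidable. Hence the complexes in which the loop is not null-homotopic are not recursively enumerable.

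The second problem is halting for counter machines started with empty counters. The machines that never halt are not recursively enumerable [Mi]. We use the following form of a standard encoding.

**Lemma 2.5.** *From a counter machine one can compute lattice polynomials $F=(F_1,\dots,F_r)$ in $(m,u)\in\mathbb R\times\mathbb R^r$, with $F_1=m$, such that the sequence*
$$c_0=0,\qquad c_{n+1}=F(1,c_n)$$
*satisfies $c_n\in\mathbb N^r$ and $|c_n|\le n$. The second coordinate of $c_n$ is $1$ if the machine halts within $n$ steps, and $0$ otherwise.*

*Proof.* We may assume that state $1$ is initial and never re-entered, and that state $2$ is the halting state and is never left. Represent the indicator of state $1$ by $m-u_1$, and those of the other states $i$ by $u_i$. The remaining coordinates hold the counters. If a state with indicator $\iota$ tests the counter $u_l$ for zero, its two branches have indicators $\min\{\iota,u_l\}$ and $\iota-\min\{\iota,u_l\}$. The new state indicators and the increments of the counters are signed sums of state and branch indicators. □

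## 3 Main Results

We begin with the cases that admit a decision procedure.

**Theorem 3.1.** *(a) If $d=1$, validity on $\mathcal G=\mathcal G_{\rm pol}$ is decidable.*

*(b) For rules of depth zero, validity on $\mathcal G$ and on $\mathcal G_{\rm pol}$ coincide and are decidable.*

*(c) If $d=2$, validity on $\mathcal G_{\rm pol}$ is decidable for rules of depth one.*

*Proof.* For $d\le2$, we factor out $C\cap-C$ and choose coordinates so that $Z=\mathbb R^d$ and $C=\{0\}^l\times\mathbb R_+^{d-l}$. For polyhedra given by a bounded number of inequalities, the validity of a rule is a first-order sentence over the real field. It is therefore decidable [Ta]. This proves (a).

(b) For $p\in C^-\setminus\{0\}$, the map $A\mapsto\sigma_A(p)$ sends $\mathcal G_{\rm pol}$ onto $[-\infty,+\infty]$ and respects all operations except the residual. Together these maps detect inclusion. So validity on either class is equivalent to validity on $\mathcal G(\mathbb R,\mathbb R_+)$.

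(c) It suffices to bound the size of a counterexample computably. Suppose that $\Phi\subseteq\Psi$ fails for polyhedra $A_i$. We replace subterms $0\cdot\Theta$ by $C$ and count $C$ among the $A_i$. Choose $s\ne0$ with $\sigma_\Phi(s)>\sigma_\Psi(s)$. By (2.1), both sides are monotone functions of the support values at $s$ of the $A_i$ and of the residuals.

In each nonempty residual $B=P\dot-Q$ of $\Phi$, choose a point $z_B$ so that the strict inequality survives when all these $\sigma_B(s)$ are replaced by $s(z_B)$. Then
$$p(z_B)+\sigma_Q(p)\le\sigma_P(p)\qquad\text{for all }p.\tag{3.1}$$
For each residual of $\Psi$, Helly's theorem provides at most three of the inequalities (2.2) that define a set with the same support value at $s$. Mark their directions. Also mark $s$, the four coordinate directions, and the boundary rays of the closed cones $\operatorname{dom}\sigma_{A_i}$.

Consider the open sector between two consecutive marked rays. There each $\sigma_{A_i}$ is identically $+\infty$, identically $-\infty$, or finite. In the last case it is finite and continuous on the closed sector. Let $p$ run along a segment joining the two rays, and let $\Gamma(p)$ list the finite $\sigma_{A_i}(p)$ and the numbers $p(z_B)$. As $P,Q$ contain no residuals, (3.1) on the open sector says that $\Gamma$ stays in a union of closed convex polyhedra. Their number has a bound $\mu$ computable from the rule.

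Start at one end of the segment. Among the polyhedra containing the current point of $\Gamma$, choose the one that $\Gamma$ visits last, and go along a chord to that last visit. Since the polyhedra are closed and finite in number, this step advances until the other end is reached. No polyhedron is used twice. We obtain at most $\mu$ chords, all within the union. Mark the directions of their endpoints too, and do so in every sector.

Now put
$$\tilde A_i=\{z\mid p(z)\le\sigma_{A_i}(p)\text{ for all marked }p\}.$$
Its support function has the same domain as $\sigma_{A_i}$, agrees with it on the marked rays, and is linear between consecutive marked rays wherever it is finite. In particular $\tilde C=C$. By the choice of the chords, (3.1) still holds for the $\tilde A_i$. The inequalities selected for $\Psi$ are unchanged, so $\sigma_\Psi(s)$ does not increase. Thus the $\tilde A_i$ form a counterexample, and the number of marked rays is computably bounded. □

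With three criteria, the segment in this proof becomes a triangle. A loop may then have to be filled in, and chords no longer help.

**Definition 3.2.** Let $\Sigma$ be as in Section 2.4. Take two disjoint blocks. The first has total $g$ and vector $x\in\mathbb R^3$, and $w$ is formed from $x$ as in Lemma 2.4(c) with $e=3$. The second has vector $y\in\mathbb R^N$. Embed $\mathbb R^3$ in $\mathbb R^N$ by appending zeros, and put
$$\Pi=\max\Big\{\min_{\tau\in\Sigma}\max_{l\notin\tau}|y_l|,\ \ \Big|\sum_l y_l-\sum_{i\le3} x_i\Big|,\ \ |y-x|-4\min_{i\le3}x_i\Big\},\qquad \rho=\frac{\min_{i\le3}x_i}{100N}.$$
An empty maximum is read as $0$. The *loop rule* of $\Sigma$ is
$$P_{g+\rho}\oplus[-\Pi]\ \subseteq\ Q_{g+\rho}\oplus[g+w].\tag{LR}$$

**Theorem 3.3.** *If the loop $1231$ is not null-homotopic in $|\Sigma|$, then* (LR) *is valid on every $\mathcal G(Z,C)$. If it is null-homotopic, then* (LR) *fails on $\mathcal G_{\rm pol}$ whenever $d\ge3$.*

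*Proof.* Suppose that (LR) fails. Then all variables are nonempty, and so is the right-hand side. By separation there are $z\in[-\Pi]$ and $s\in D$ such that, with $\varepsilon(p)=-p(z)$,
$$\varepsilon(s)+\big(\sigma_{[g+w]}(s)-g(s)\big)<\rho(s).$$
On $D$ we have $\varepsilon\ge\Pi\ge0$ and $\sigma_{[g+w]}\ge g$. After scaling $s$, both summands on the left are less than $1$, while $\rho(s)>1$.

Choose a small $U$ on which $\varepsilon<1$, and take $p_1,p_2,p_3$ from Lemma 2.4(c). For $t$ in the standard triangle $\Delta\subseteq\mathbb R^3$, put
$$p(t)=\sum_{i=1}^3\frac{100N\,t_i}{x_i(s)}\,p_i .$$
The coefficients are nonnegative with sum at most $1$. Hence $\Pi(p(t))\le\varepsilon(p(t))<1$, and Lemma 2.4 gives $|x(p(t))-100Nt|\le12$. So $y=y(p(t))$ has three properties:

- $|y_l|<1$ for all $l$ outside some simplex of $\Sigma$;
- $\sum_l y_l>100N-37>61N$;
- $|y-100Nt|<61$ if $t\in\partial\Delta$.

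Moreover, $y$ is continuous in $t$, because finite lower semicontinuous convex functions on a triangle are continuous [Roc, Theorem 10.2]. Dividing $((y_l-61)^+)_l$ by the sum of its coordinates thus defines a continuous map $\Delta\to|\Sigma|$. By the third property, it sends each vertex and each edge of $\Delta$ into itself. Its restriction to $\partial\Delta$ is therefore homotopic to the loop $1231$, and this loop is null-homotopic.

Conversely, let the loop be null-homotopic. We construct a piecewise affine map $y:\Delta\to|\Sigma|$ with
$$|y(t)-t|\le4\min_i t_i.$$
Let $\Delta'=\{t\in\Delta\mid\min_i t_i\ge1/4\}$. The region between $\partial\Delta$ and $\partial\Delta'$ consists of three trapezoids. Cut each into two triangles, send the $i$-th vertices of $\Delta$ and $\Delta'$ to the vertex $i$ of $\Sigma$, and interpolate affinely. On each of these triangles $\min_i t_i$ is affine, and the estimate holds at the vertices, hence everywhere. By relative simplicial approximation [Ze], the null-homotopic simplicial map on $\partial\Delta'$ has a piecewise affine extension $\Delta'\to|\Sigma|$. On $\Delta'$ the estimate is automatic.

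Identify $\Delta$ with the triangle spanned by three independent elements of $C^-$. For the first block take the functions $0,t_1,t_2,t_3$. For the second take $h,h+y_1,\dots,h+y_N$. Here $h$ is a multiple of the sum of the distances to the lines through the edges of the triangulation, large enough to make all these functions convex. Lemma 2.1 turns them into polyhedra.

Now $\Pi=0$, so $0\in[-\Pi]$. Since $g$ is linear and $w$ vanishes at the vertices, $\sigma_{[g+w]}=g$ on $\Delta$. At the barycenter $\rho>0$, so there the left-hand side of (LR) has the larger support value. □

**Remark 3.4.** Let $f(t)=(1-t)Q_\ell\oplus tP_\ell$ on $[0,1]$, with nonempty variables, and let $f=\emptyset$ elsewhere. This function is convex, and $\frac1t(f(t)\dot-f(0))=[\ell]$ for $0<t\le1$. Hence $[\ell]$ is the directional derivative $f'(0,1)$ of [CS], and (LR) has the form
$$P\oplus f_1'(0,1)\subseteq Q\oplus f_2'(0,1).$$
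Whether such a comparison of two derivatives holds for all data is thus undecidable. The corresponding comparison of the derivatives of the scalarizations, at the points of $D$, is an inequality between lattice polynomials. It is decidable.

For two criteria we use a nested residual as a memory. On a segment of dual elements, the condition $\sigma_{[g+w]}=g$ forces a block to be affine between consecutive zeros of $w$. Since an affine function is determined by its germ, the block carries its data across such an interval. Two blocks with overlapping intervals can then run a machine.

**Definition 3.5.** Let $F$ be given by Lemma 2.5, and let $\lambda\ge1$ be an integer Lipschitz constant for it. Let $L$ be a large integer, independent of the machine, to be fixed in the proof of Theorem 3.7. Put $K=L\lambda$ and $\Lambda=50K$. For $v=(a,b,\phi,u)\in\mathbb R^3\times\mathbb R^r$, write $m=a+b$, $w=\min\{|a|,|b|\}$ and
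$$Tv=\Big(\frac{a-2b}3,\ \frac{2a+5b}3,\ \Lambda\phi,\ F(m,u)\Big),$$
$$\operatorname{late}(v)=\min\{a-2b,\ b,\ m-u_2\},\qquad \operatorname{early}(v)=\min\{a,\ b-2a,\ u_1\}.$$
Note that $T$ preserves $m$.

For $j=0,1$, take a block with vector $v^j=(a^j,b^j,\phi^j,u^j)$, total $g^j$ and Minkowski sum $G^j$, and one further variable with support function $\gamma^j$. All these variables are distinct. Let $\Pi$ be the maximum of $0$, all coordinates of $-v^j$, the expressions $\phi^j-m^j$, and
$$\min\Big\{\max\{\operatorname{late}(v^j),\operatorname{early}(v^{1-j})\},\ \ |v^{1-j}-Tv^j|+|g^{1-j}-g^j-\gamma^j|\Big\},\tag{3.2}$$
for $j=0,1$. Put
$$\rho=\frac{\phi^0}{LK}-|b^0-5a^0|-|u^0|,\qquad H^j=(G^j\oplus S)\dot-\big([g^j+w^j]\oplus S\big).$$
The *machine rule* is the rule of depth two
$$[-\Pi]\oplus H^0\oplus H^1\ \subseteq\ [-\rho].\tag{MR}$$

**Proposition 3.6.** *If the machine halts and $d\ge2$, then* (MR) *fails on $\mathcal G_{\rm pol}$.*

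*Proof.* Let $\bar n$ be the halting time. Parametrize the segment between two independent elements of $C^-$ affinely by $\theta\in[0,2\bar n+3]$. For $0\le n\le\bar n$, put
$$I_n=[2n,2n+3],\qquad V_n(\theta)=\Big(\frac{\theta-2n}3,\ \frac{2n+3-\theta}3,\ \Lambda^{n-\bar n},\ c_n\Big).$$
Then $TV_n=V_{n+1}$ for $n<\bar n$. Congruences below are modulo $2$. Let $v^j=V_n$ on $I_n$ for $n\equiv j$. Let $v^j=0$ at distance at least $1/2$ from these intervals, and interpolate affinely in between.

Then $v^j\ge0$ and $\phi^j\le m^j$, and $w^j$ vanishes outside the interiors of these intervals. The maximum in (3.2) can be positive only within the overlaps
$$W_n=[2n+2,2n+3],\qquad n\equiv j,\quad n<\bar n,$$
and there $v^{1-j}=Tv^j$.

With $\chi(t)=(t+1)^++(t+\frac12)^++t^+$ and $R>0$, define the convex functions
$$g^j=R\sum_{l\ge0,\ l\equiv j}5^l\chi(\theta-2l),\qquad \gamma^j=jR\chi(\theta)+12R\sum_{l\ge0,\ l\equiv j}5^l(\theta-2l-2)^+ .$$
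Only finitely many summands are nonzero. On $W_n$, those with $l\ge n+2$ vanish. Since $5\chi(t)-\chi(t+2)=12t$ for $t\ge0$, pairing the summands $l+1$ and $l$ gives $g^{1-j}-g^j=\gamma^j$ on $W_n$ for $n\equiv j$. Hence $\Pi=0$.

The function $g^j$ has a kink wherever $v^j$ has one. For large $R$, the functions
$$h_0^j=\frac{1}{r+4}\Big(g^j-\sum_i v^j_i\Big),\qquad h_i^j=h_0^j+v_i^j$$
are therefore convex. They have total $g^j$ and vector $v^j$. Realize them and $\gamma^j$ by polyhedra, using Lemma 2.1.

For $n\equiv j$, the function $g^j$ is affine on $I_n$. Every affine minorant of $g^j+w^j$ is thus a minorant of $g^j$. So $[g^j+w^j]=G^j$, and the left-hand side of (MR) contains $0$. At $\theta=1/2$ we have $\rho>0$, so $0\notin[-\rho]$. □

The converse faces two difficulties. A counterexample satisfies the constraints only up to an error, and $D$ may have any dimension. The coordinate $\phi$ handles the first, by growing faster than the error. The functions $\gamma^j$ handle the second: they turn a splitting for the new block into one for the old block.

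**Theorem 3.7.** *If the machine never halts, then* (MR) *is valid on every $\mathcal G(Z,C)$.*

*Proof.* Suppose that (MR) fails. Then all variables are nonempty, and there are $z\in[-\Pi]$ and $z^j\in H^j$ with $z+z^0+z^1\notin[-\rho]$. Put $\varepsilon(p)=-p(z+z^0+z^1)$. By (2.2) and (2.3), each of the three summands of $\varepsilon$ is nonnegative on $D$, and
$$0\le\Pi\le\varepsilon,\qquad \sigma_{[g^j+w^j]}\le g^j+\varepsilon\qquad\text{on }D.\tag{3.3}$$
Also $\varepsilon(s_0)<\rho(s_0)$ for some $s_0\in D$. We scale $s_0$ so that
$$\varepsilon(s_0)+|b^0(s_0)-5a^0(s_0)|+|u^0(s_0)|<1<\frac{\phi^0(s_0)}{LK}.$$

If $\varepsilon<1$ on $U$, then $\varepsilon<1$ at every member of a $(U,\delta)$-splitting, since $\varepsilon$ is additive and nonnegative on $D$. At such points $\Pi<1$. In particular, all coordinates of $v^0$ and $v^1$ exceed $-1$ there.

We prove the following claim for each $n\ge0$, with $E=K^{n+1}$. Unprimed functions refer to $j\equiv n$, and primed ones to $1-j$.

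*There are $s\in D$ and a small neighborhood $U$ of $s$, with $\varepsilon<1$ on $U$, such that:*

1. *$|b(s)-5a(s)|\le E$;*
2. *$\phi(s)\ge LE$ and $m(s)\le m^0(s_0)$;*
3. *$|u(p)-m(p)c_n|\le E$ for every $(U,10)$-splitting $(p,q)$ of $s$ for block $j$.*

Since $\phi(s)<m(s)+1$, property 2 is impossible for large $n$. So the claim proves the theorem.

For $n=0$, take $s=s_0$ and any small $U$ on which $\varepsilon<1$. In property 3, Lemma 2.4(a) gives $|u(p)+u(q)|\le12$. All coordinates exceed $-1$, so $|u(p)|\le13\le K$ if $L\ge13$.

Assume the claim for $n$. Below, the constants in $O(\cdot)$ are absolute; in particular, they do not depend on $L$, $n$ or the machine. We fix $L$ large compared with these finitely many constants. Put $M=m(s)$. Then
$$M>LE-1,\qquad a(s)=M/6+O(E),\qquad b(s)=5M/6+O(E).$$

*Step 1: the next point.* By (3.3), Lemma 2.4(c) with $e=2$ gives a splitting $(p_1,p_2)$. Put
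$$s'=p_1+\tfrac1{25}p_2,\qquad s''=\tfrac{24}{25}p_2 .$$
By sublinearity, $(s',s'')$ is a $(U,1)$-splitting of $s$. Lemma 2.4 and $\phi(p_1)>-1$ give
$$a(s')=\frac M6+O(E),\qquad b(s')=\frac M{30}+O(E),\qquad \phi(s')\ge\frac{\phi(s)}{25}-O(1).$$
The machine has not halted, so property 3 gives $|u_2(s')|\le E$. Hence $\operatorname{late}(v(s'))\ge M/30-O(E)\ge1$. Since $\Pi(s')<1$, the inequality
$$|v'-Tv|+|g'-g-\gamma|<1\tag{3.4}$$
holds at $s'$. Using $F_1=m$, we obtain
$$a'(s')=\frac M{30}+O(E),\qquad b'(s')=\frac M6+O(E),\qquad u_1'(s')=\frac M5+O(E),\tag{3.5}$$
and $\phi'(s')\ge2LKE-O(K)\ge LKE$. It follows that $|b'(s')-5a'(s')|\le KE$ and $m'(s')\le M$. So properties 1 and 2 hold for $n+1$ at $s'$.

*Step 2: comparing splittings.* Choose a small neighborhood $U'$ of $s'$ with $\varepsilon<1$ on $U'$ and $U'+s''\subseteq U$. Let $(p,q)$ be a $(U',10)$-splitting of $s'$ for the primed block. Put
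$$\bar p=\tfrac13(s'+p),\qquad \bar q=\tfrac13(s'+q).$$
Both $(\bar p,\bar q)$ and $(\frac23s',\frac13p,\frac13q)$ are $(U',10/3)$-splittings for that block. By Lemma 2.4(b),
$$3v'(\bar p)=v'(s')+v'(p)+O(1).\tag{3.6}$$
By Lemma 2.4(a), $-1\le v'(p)\le v'(s')+O(1)$ coordinatewise. Together with (3.5), this yields
$$3a'(\bar p)\ge\frac M{30}-O(E),\qquad 3(b'-2a')(\bar p)\ge\frac M6-\frac{4M}{30}-O(E),\qquad 3u_1'(\bar p)\ge\frac M5-O(E).$$
Thus $\operatorname{early}(v'(\bar p))\ge1$, and (3.4) holds at $\bar p$. By symmetry it holds at $\bar q$.

As $\gamma$ is sublinear and $U'$ is small, $\gamma(\bar p)+\gamma(\bar q)>\gamma(s')-1$. Using (3.4) at $\bar p$, $\bar q$ and $s'$, we get
$$g(\bar p)+g(\bar q)<g'(s')+\tfrac{10}3-\gamma(s')+3<g(s')+8.$$
Therefore
$$g(\bar p)+g(\bar q+s'')<g(s')+g(s'')+8<g(s)+10 .$$
Since $\bar p+\bar q+s''\in U$, the pair $(\bar p,\bar q+s'')$ is a $(U,10)$-splitting of $s$ for the unprimed block.

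*Step 3: the next configuration.* Both (3.4) and the estimate in property 3 now hold at $s'$ and at $\bar p$. At these points $m\ge m'-2>0$, so $F(m,mc_n)=mc_{n+1}$. Hence, at both points,
$$|u'-m'c_{n+1}|\le1+\lambda E+2|c_{n+1}|=O(\lambda E),$$
where we used $|c_{n+1}|\le n+1\le E$. By (3.6),
$$|u'(p)-m'(p)c_{n+1}|=O(\lambda E)\le KE.$$
This is property 3 for $n+1$, and the claim is proved. □

Theorems 3.1, 3.3 and 3.7 and Proposition 3.6, together with Section 2.4, give the classification. We read $0\cdot\infty$ as $0$.

**Corollary 3.8.** *Validity on $\mathcal G_{\rm pol}$ of rules of depth at most $k$ is decidable if and only if $k(d-1)\le1$.*

*If $k(d-1)>1$ and $\mathcal G_{\rm pol}\subseteq\mathcal K\subseteq\mathcal G$, then the rules of depth at most $k$ valid on $\mathcal K$ are not recursively enumerable. Neither are the rules of depth one that are valid on all spaces $\mathcal G(Z,C)$ simultaneously.*

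In particular, for $d\ge2$ no recursively enumerable system of axioms and finitary inference rules yields exactly the valid rules.

**Remark 3.9.** For polyhedral sets, the results form the following scheme.

| | depth $0$ | depth $1$ | depth $\ge2$ |
|---|---|---|---|
| $d=1$ | decidable | decidable | decidable |
| $d=2$ | decidable | decidable | undecidable |
| $3\le d\le\infty$ | decidable | undecidable | undecidable |

For $C=\mathbb R^d_+$, polyhedral counterexamples of any given size can be searched for by [Ta]. Hence, in the undecidable cases, the number of facets needed for a counterexample has no computable bound in terms of the rule.

## 4 Application to Minkowski addition and subtraction

In this section $Z=\mathbb R^d$ with $2\le d<\infty$, and $C=\{0\}$. So $\mathcal G$ consists of all closed convex sets. A *Minkowski term* or *Minkowski rule* uses only variables, the constant $C$, and the operations $\oplus$ and $\dot-$. A *test* is a finite list of conditions $\Theta\ne\emptyset$ or $\Theta=\emptyset$ on Minkowski terms.

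**Lemma 4.1.** *From a test one can compute a Minkowski rule, with one new variable $W$, that fails exactly when the test is satisfied and $W$ has at least two points.*

*Proof.* Let $\Phi$ be the sum of the terms $\Theta$ required to be nonempty and of the terms $C\dot-(\Theta\oplus W)$ for those required to be empty. Consider the rule
$$\Phi\oplus W\subseteq\Phi\oplus W\oplus W\oplus(C\dot-W).$$
It holds if $W$ is empty or a singleton. Otherwise its right-hand side is empty, and $\Phi\ne\emptyset$ exactly when the test is satisfied. □

To replace the infimum, we use the gap between the difference of two support functions and the support function of the residual.

**Definition 4.2.** A *planar system* has as unknowns continuous, positively homogeneous functions $x_1,\dots,x_N:\mathbb R^2\to\mathbb R_+$. It requires that $x_1\not\equiv0$ and that $\sum x_i$ has no nonzero linear minorant. In addition, it lists finitely many conditions of the following kinds:

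- (i) an integer linear combination of the $x_i$ vanishes;
- (ii) $x_i$ is locally linear on $\{x_j>0\}$;
- (iii) $x_ix_j=0$.

A solution is *special* if it is piecewise linear and vanishes outside the open positive quadrant.

**Proposition 4.3.** *From a planar system one can compute a test with the following properties. If the test is satisfiable in $\mathcal G$, the system has a solution. If the system has a special solution, the test is satisfied by polyhedra, and for $d=2$ by polygons.*

*Proof.* First let $d=2$. We take variables $A_i,B_i$ and some auxiliary ones, and let $S$ be the sum of them all. For nonempty $S$, the set $S\dot-S$ is its recession cone $0^+S$. So the condition $C\dot-(S\dot-S)\ne\emptyset$ says that all variables are nonempty and compact. We also require $A_i\dot-B_i\ne\emptyset$, and put
$$x_i=\sigma_{A_i}-\sigma_{B_i}-\sigma_{A_i\dot-B_i}\ge0.$$

An integer combination $\ell$ of support functions of nonempty compact Minkowski terms has the form $\sigma_P-\sigma_Q$. Its set of linear minorants is again a Minkowski term, $[\ell]=P\dot-Q$. The function $\ell$ is linear exactly when $[\ell]$ and $[-\ell]$ are both nonempty. The two general requirements of a system are expressed by
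$$[-x_1]=\emptyset,\qquad C\dot-\Big[\sum x_i\Big]\ne\emptyset.$$

*Conditions (i).* We require the combination to be linear. A small multiple of it minorizes $\sum x_i$, so it is then zero.

*Conditions (ii).* We take new variables $G,G'$ and put $H=G\oplus G'$. We require that $x_i-\sigma_G+\sigma_{G'}$ is linear and that $H\dot-[\sigma_H+x_j]\ne\emptyset$. Since $[\sigma_H+x_j]$ is compact and contains $H$, the last condition means $[\sigma_H+x_j]=H$.

This makes $\sigma_H$ linear near each $s$ with $x_j(s)>0$. The fact is familiar for Wulff shapes [Sch, Section 7.5]; here is a direct proof. Translate $H$ so that $\sigma_H\ge0=\sigma_H(s)$. If the convex cone $\{\sigma_H=0\}$ is not a neighborhood of $s$, it lies in a half-plane $\{\langle\eta,\cdot\rangle\ge0\}$ with $\eta\ne0$ and $\langle\eta,s\rangle=0$. Put $z=s-\kappa\eta$. For large $\kappa$, the function $x_j$ is positive at the nonzero points of the thin sector where $\langle\eta,\cdot\rangle\ge0$ and $\langle z,\cdot\rangle\ge0$. Thus $\sigma_H+x_j>0$ on $\{\langle z,\cdot\rangle\ge0\}\setminus\{0\}$. By compactness, $\delta z\in[\sigma_H+x_j]=H$ for small $\delta>0$. This contradicts $\langle z,s\rangle>0$.

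The convex summands $\sigma_G,\sigma_{G'}$ of $\sigma_H$ are then linear near $s$, and so is $x_i$.

*Conditions (iii).* We impose (ii) for both $(i,j)$ and $(j,i)$. These two conditions follow from (iii). Conversely, assume them, and let $J$ be a component of $\{x_ix_j>0\}$ on the unit circle. On $J$, the function $x_i$ agrees with a linear function $\ell\ne0$, so $J$ is not the whole circle.

At an endpoint of $J$, one of $x_i,x_j$ vanishes. If the other did not, the first would be linear and nonnegative near that point, hence zero nearby, which is impossible. So both vanish at the endpoints. Therefore $J$ is the half-circle $\{\ell>0\}$, and $\ell\le x_i$ everywhere. Such a minorant has been excluded.

This proves the first assertion for $d=2$. Now let a special solution be given. Let $B_i$ be a polygon whose outer edge normals are $(1,0)$, $(0,1)$, $(-1,-1)$ and the directions at which $x_i$ is not locally linear. After dilating $B_i$, the function $\sigma_{B_i}+x_i$ is the support function of a polygon $A_i$.

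A linear function that is nonpositive outside the open quadrant is zero. Hence $A_i\dot-B_i=\{0\}$, and these polygons reproduce $x_i$. For a condition (ii), take $G=A_i$ and $G'=B_i$. Then $x_j$ vanishes at all edge normals of $H$, so $[\sigma_H+x_j]=H$. The test is satisfied.

Finally, let $d>2$. Keep $S$ and the test above. Add nonempty variables $X_2,\dots,X_d$ and nonempty compact variables $Y_3,\dots,Y_d$. The cones $R_i=0^+(X_2\oplus\dots\oplus X_i)$ are Minkowski terms and increase with $i$. A nonempty compact set has a translate inside a closed convex cone exactly when it has one inside the span of that cone. Add the conditions
$$R_i\dot-Y_i\ne\emptyset,\quad R_{i-1}\dot-Y_i=\emptyset\quad(3\le i\le d),\qquad R_2\dot-S\ne\emptyset .$$
They force the spans to increase strictly, so $\dim R_2\le2$. All the original variables then have translates in one plane. Translating variables does not affect a test. Sums and residuals of nonempty subsets of a plane are the same in that plane as in $\mathbb R^d$. So the planar argument applies. Conversely, the added conditions hold for $X_i=\mathbb R^i\times\{0\}$ and $Y_i=[0,e_i]$, where $e_i$ is the $i$-th unit vector. □

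**Theorem 4.4.** *Let $2\le d<\infty$. The Minkowski rules valid for all closed convex subsets of $\mathbb R^d$ are not recursively enumerable, and neither are those valid for all polyhedra. For $d=2$, the same holds for nonempty compact convex sets and for convex polygons, even without the constant $C$.*

*Proof.* Given a machine, consider nonnegative unknowns $v^0,v^1$, in the notation of Definition 3.5. For $j=0,1$, impose the following conditions:

- $\phi^j\le m^j$;
- $v^j$ is locally linear where $w^j>0$;
- $v^{1-j}=Tv^j$ where $\operatorname{late}(v^j)>0$;
- $u^0=0$ where $x_1:=\min\{a^0,b^0,\phi^0,m^0-u_1^0\}^+$ is positive.

The positive and negative parts of an expression $t$ are described by $t^+-t^-=t$ and $t^+t^-=0$. With auxiliary unknowns, the conditions therefore form a planar system.

Suppose that the machine halts. Take the functions $v^j$ from Proposition 3.6, defined in the same way on $[-1,2\bar n+4]$. Identify this interval with the segment from $(1,0)$ to $(0,1)$. Extend the functions homogeneously to the quadrant and by zero elsewhere. This gives a special solution.

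Suppose that the machine never halts and that a solution exists. Near a point where $x_1>0$, the vector $v^0$ is a linear map $V_0=(a_0,b_0,\phi_0,0)$ with $\phi_0\ne0$. Put $m=a_0+b_0$ and
$$V_n=\Big(a_0-\tfrac{2n}3m,\ b_0+\tfrac{2n}3m,\ \Lambda^n\phi_0,\ mc_n\Big).$$
Let $J_n$ be the open convex cone on which the first two coordinates of $V_n$ are positive. If $v^j=V_n$ near one point of $J_n$, then this holds on all of $J_n$. Indeed, continuity and local linearity make the set of such points both open and closed in $J_n$.

In particular, $v^0=V_0$ on $J_0$. If $a_0,b_0$ were linearly dependent, then $J_0=\{a_0>0\}$, and $a_0$ would be a nonzero linear minorant of $a^0$. So they are independent.

Use $\theta=3a_0$ as a coordinate on the line $m=1$. Then $J_n$ corresponds to $(2n,2n+3)$, and $\operatorname{late}(V_n)>0$ on $(2n+2,2n+3)$. By induction, $v^j=V_n$ on $J_n$ for every $n\equiv j$. Thus the affine function $\phi_0(\theta)$ lies between $0$ and $\Lambda^{-n}$ on $(2n,2n+3)$, for all $n$. This forces $\phi_0=0$, a contradiction.

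Proposition 4.3 and Lemma 4.1 now give a Minkowski rule that is valid on $\mathcal G$ if the machine never halts. If the machine halts, the rule fails for polyhedra, and for polygons when $d=2$. For nonempty compact sets, $C$ can be replaced by $W\dot-W$. □

## 5 Conclusion

Scalarization decides every rule that contains no residual. Once the residual is admitted, no algorithm and no effective complete calculus exists for two or more criteria, in any image space and for any ordering cone. For polyhedral sets, Corollary 3.8 settles every combination of dimension and depth.

For arbitrary closed convex sets, one entry of the scheme remains open, namely $d=2$ with depth one. We also do not know whether Theorem 4.4 extends to compact sets in dimension at least three, or to the Pareto cone.

## References

[AEI] L. Aceto, Z. Ésik, A. Ingólfsdóttir, The max-plus algebra of the natural numbers has no finite equational basis, *Theoret. Comput. Sci.* 293 (2003).

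[BKMN] S. Basu, H. Amini Khorasgani, H. K. Maji, H. H. Nguyen, Solving polynomial inequalities over spaces of convex sets and applications, arXiv:2608.07794.

[Be] G. M. Bergman, On lattices of convex sets in $\mathbb R^n$, *Algebra Universalis* 53 (2005).

[Br] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* 138 (1995).

[CS] G. P. Crespi, C. Schrage, Set-optimization meets variational inequalities, arXiv:1303.4212.

[Da] E. Davis, The expressivity of quantifying over regions, *J. Logic Comput.* 16 (2006).

[GJKO] N. Galatos, P. Jipsen, T. Kowalski, H. Ono, *Residuated Lattices: An Algebraic Glimpse at Substructural Logics*, Elsevier, 2007.

[GM] A. M. W. Glass, J. J. Madden, The word problem versus the isomorphism problem, *J. London Math. Soc.* 30 (1984).

[HL] F. Heyde, A. Löhne, Solution concepts in vector optimization: a fresh look at an old story, *Optimization* 60 (2011).

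[HS] A. H. Hamel, C. Schrage, Notes about extended real- and set-valued functions, arXiv:1011.3179.

[HSP] The Heine–Shephard problem, arXiv:2612.47584.

[KCG] P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* 132 (1994).

[Mi] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[Roc] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[Rot] J. J. Rotman, *An Introduction to the Theory of Groups*, 4th ed., Springer, 1995.

[Sch] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[Ta] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[Ze] E. C. Zeeman, Relative simplicial approximation, *Proc. Cambridge Philos. Soc.* 60 (1964).
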